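\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\V}{\mathbb V}
\newcommand{\Y}{\mathbb Y}
\newcommand{\HH}{\mathbb H}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}

\title{Dimensional reduction of a pointwise tracking problem for a fractional, semilinear PDE with $\HH^{1-s}$ control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider pointwise tracking for $(-\Delta)^su+\fa(u)=q$ with the control cost $\|(-\Delta)^{(1-s)/2}q\|_{L^2}^2$. Here $s\in(1/2,1]$, and $\fa$ is smooth and nondecreasing with $\fa(0)=0<\fa'(0)$. Suppose that the control is unconstrained and that the state is observed at one point of $\R^2$, or at finitely many collinear points of $\R^3$. We prove that this generally nonconvex problem has exactly one stationary point, for all targets and regularization parameters. The observed values are given by a strictly convex problem in two fewer dimensions. If $\fa'>0$, quadratic growth holds globally. With two observation points in the plane, global minimizers need not be unique. On convex polygons we prove a sharp pointwise bound for the state. We also find the limit of the optimal states as the observation points move away from each other and from the boundary, with control bounds, if any, tending to infinity.
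\end{abstract}

\noindent\textbf{Key words.} Pointwise tracking, spectral fractional Laplacian, hidden convexity, dimensional reduction, global optimality, sharp constants.

\smallskip
\noindent\textbf{MSC codes.} 35A23, 35R11, 49J20, 49K20.

\section{Introduction}\label{sec:intro}

This paper asks how much control is needed to give the solution of a fractional, semilinear partial differential equation (PDE) a prescribed value at a point, and what the answer implies for pointwise tracking. Let $\Omega$ be a bounded, convex polygon in $\R^2$, or $\R^d$ with $d\in\{2,3\}$. Let $s\in(\frac12,1]$, and let $(-\Delta)^s$ be the spectral fractional Laplacian. For a nonempty finite set $\cD\subset\Omega$, targets $\{u_z\}_{z\in\cD}\subset\R$, and $\alpha>0$, we minimize
\begin{equation}\label{eq:J}
J(u,q)\coloneqq\frac12\sum_{z\in\cD}|u(z)-u_z|^2+\frac\alpha2\|q\|_{1-s}^2,
\qquad \|q\|_{\sigma}\coloneqq\|(-\Delta)^{\sigma/2}q\|_{L^2(\Omega)},
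\end{equation}
subject to
\begin{equation}\label{eq:state}
(-\Delta)^su+\fa(u)=q\quad\text{in }\Omega.
\end{equation}
The function $\fa$ is smooth and nondecreasing with $\fa(0)=0<\fa'(0)$; see Section~\ref{sub:a}. We write $A(y)\coloneqq\int_0^y\fa$.

Ot\'arola and Salgado \cite{OS} studied pointwise tracking for such equations on convex polygons, with an $L^2$ control cost and control bounds. Since the problem is not convex, they supplement the first order conditions with a second order hypothesis, which yields local quadratic growth. The same approach is taken for the Laplacian in \cite{AFO} and for bilinear controls in \cite{OQS}. The linear fractional problem is treated in \cite{OSlin}. For distributed observations, a stationary point is known to be globally optimal when its adjoint state is small enough \cite{ADH}, while in general there can be several global minimizers \cite{CH,Pighin}.

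For the cost \eqref{eq:J} our question has an exact answer, which leads to global results without smallness or second order hypotheses.
\begin{enumerate}
\item On a convex polygon or on $\R^2$, the solution of \eqref{eq:state} satisfies
\begin{equation}\label{eq:pointwise}
8\pi s\,A(u(z))\le\|q\|_{1-s}^2\qquad\forall z\in\Omega .
\end{equation}
On $\R^2$, exactly one control gives equality for each value of $u(z)$. On each polygon, $8\pi s$ is the best constant independent of $\fa$ (Theorems~\ref{thm:ineq} and \ref{thm:price}, Corollary~\ref{cor:sharp}).

\item Let $\Omega=\R^2$ and $\cD=\{z\}$, or let $\Omega=\R^3$ and $\cD$ lie on a line. Without control bounds, the first order optimality system has exactly one solution, and it is the global minimizer (Theorem~\ref{thm:main}). In the plane, the optimal state satisfies
\begin{equation}\label{eq:red2}
\bar u(z)+4\pi s\alpha\,\fa(\bar u(z))=u_z .
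\end{equation}
In $\R^3$, its restriction $\bar v$ to the line solves the monotone equation
\begin{equation}\label{eq:red3}
(-\partial^2)^s\bar v+\fa(\bar v)+\frac1{4\pi s\alpha}\sum_{z\in\cD}(\bar v(z)-u_z)\delta_z=0\quad\text{in }\R .
\end{equation}
This covers every pair of observation points in $\R^3$. If $\fa'>0$, quadratic growth holds on the whole control space (Theorem~\ref{thm:growth}).

\item With two observation points in $\R^2$ there can be two global minimizers (Theorem~\ref{thm:two}).

\item On convex polygons, \eqref{eq:red2} holds in the limit as the observation points move away from each other and from the boundary. Control bounds are allowed if they tend to infinity (Theorem~\ref{thm:polygon}).
\end{enumerate}

The loss of two dimensions has a well-known probabilistic counterpart, the dimensional reduction of Parisi and Sourlas \cite{PS}; see \cite{KLP,ADG,ADG2} for rigorous results. For $s=1$, white noise $q$ on $\R^2$, and suitable convex $A$, it is shown in \cite[Theorem 4]{ADG} that $u(0)$ has a density proportional to $e^{-4\pi A}$. The constant in \eqref{eq:pointwise} for $s=1$ is the one that a small noise limit of this formula predicts. The pairing of the exponents $s$ and $1-s$ is the condition for supersymmetry in long-range random field models \cite{BTTS}. For $s=1$, physicists have also observed that radial solutions of an equation in $d-2$ dimensions give critical points of $\int|-\Delta u+\fa(u)|^2$; see \cite{MS}. Sharp linear pointwise bounds with constants independent of the domain were proved by Xie \cite{Xie}.

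We have not found in the literature the inequality \eqref{eq:pointwise}, the classification of all stationary points without a symmetry assumption, or the consequences for optimal control. Our proofs are deterministic. We complete a square in the manner of Bogomol'nyi \cite{Bog} and then show that the square vanishes at every stationary point, as Taubes \cite{Taubes} did for vortices.

Our setting differs from that of \cite{OS} in three ways. The nonlinearity is autonomous, with $\fa(0)=0<\fa'(0)$, and there is no additional source. The uniqueness results concern the whole space without control bounds. Finally, the control norm is the $L^2$ norm only if $s=1$; Remark~\ref{rem:norm} explains this choice. We do not decide uniqueness on a fixed polygon, or for the $L^2$ cost with $s<1$.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:pde} treats the state equation. The estimate and its cases of equality are the subject of Section~\ref{sec:estimate}. We apply them to the control problem in Section~\ref{sec:control}.

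\section{Notation}\label{sec:notation}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ whose value is unimportant. The order $s$ and the domain $\Omega$ are always as in the introduction.

\subsection{The spectral fractional Laplacian}

Let $\Lambda\coloneqq-\Delta$ with domain $D(\Lambda)=H^2(\Omega)\cap H_0^1(\Omega)$. Its powers are defined by eigenfunction expansions on a polygon and by the Fourier transform $\hat v(\xi)=\int e^{-\ii x\cdot\xi}v\dd x$ on $\R^d$. The inner product of $\|\cdot\|_\sigma$ is $(\cdot,\cdot)_\sigma$, so the index $0$ refers to $L^2(\Omega)$. On a polygon, $\HH^\sigma(\Omega)$ is the usual spectral space with norm $\|\cdot\|_\sigma$. For $|\sigma|<1$, $\HH^\sigma(\R^d)$ is the homogeneous Sobolev space. Controls and states belong to the Hilbert spaces
\[
\X\coloneqq\HH^{1-s}(\Omega),\qquad
\V\coloneqq\{u\in\X:\|u\|_{1+s}<\infty\},\qquad
\|u\|_\V^2\coloneqq\|u\|_{1-s}^2+\|u\|_{1+s}^2 .
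\]
We use the following standard facts.
\begin{itemize}
\item $D(\Lambda)$ is dense in $\V$, and so is $C_0^\infty(\R^d)$ if $\Omega=\R^d$. For $1-s\le\sigma\le1+s$, and in particular for $\sigma\in\{1,2s\}$, we have $\|u\|_\sigma\le\|u\|_\V$.
\item $\X(\R^d)\hookrightarrow L^\kappa(\R^d)$ with $\kappa=2d/(d-2+2s)\in[2,4)$. If $s<1$, $\X(\R^d)$ consists of the functions in $L^\kappa$ with finite Gagliardo seminorm of order $1-s$, and its norm is a multiple of that seminorm. By interpolation, extension by zero maps $\X(\Omega)$ into $\X(\R^d)$ with norm at most one.
\item Since $1-s<d/2<1+s$, the space $\V$ embeds into a space of bounded H\"older continuous functions. Thus $\V\hookrightarrow L^4$, and weak convergence in $\V$ implies locally uniform convergence. On $\R^d$ we also have $\|\hat u\|_{L^1}+\|\nabla u\|_{L^3}\lesssim\|u\|_\V$.
\end{itemize}

\subsection{Assumptions on $\fa$}\label{sub:a}

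The following conditions are in force throughout.
\begin{itemize}
\item[(A.1)] $\fa\in C^2(\R)$, and $\fa''$ is locally Lipschitz.
\item[(A.2)] $\fa(0)=0$, $\fa'\ge0$, and $\fa'(0)>0$.
\end{itemize}
Examples are $u+u^3$, $e^u-1$, and $\tanh u$. We fix $\delta,m>0$ such that $\fa'\ge m$ on $[-\delta,\delta]$. Taylor's formula provides locally Lipschitz functions $\Psi_1\ge0$ and $\Psi_2$ with
\[
\fa(y_1)-\fa(y_2)=\Psi_1(y_1,y_2)(y_1-y_2)=\fa'(y_2)(y_1-y_2)+\Psi_2(y_1,y_2)(y_1-y_2)^2 .
\]

On $\R^d$, the Gagliardo form of the norm shows that $\Y\coloneqq\X\cap L^\infty$ is a Banach algebra. It also shows that, for locally Lipschitz $\Psi$ and for $u_1,u_2$ in a bounded subset of $\Y$,
\begin{equation}\label{eq:mult}
\|\Psi(u_1,u_2)w\|_\Y\lesssim\|w\|_\Y .
\end{equation}
Both statements are immediate if $s=1$.

\subsection{The reduced energy}

After a translation, $0\in\Omega$. Write $x'=(x_1,x_2)$ and $\nabla'=(\partial_1,\partial_2)$. Let $\Gamma\coloneqq\{x'=0\}$, and let $\gamma$ denote restriction to $\Gamma$.

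If $d=3$, then $\Gamma$ is a line, and we set $|v|_{\sigma,\Gamma}\coloneqq\|(-\partial_3^2)^{\sigma/2}v\|_{L^2(\Gamma)}$. The maps $\gamma:H^2(\R^3)\to H^1(\Gamma)$ and $\gamma:\V\to H^s(\Gamma)$ are bounded, by the Cauchy--Schwarz inequality in the variables $(\xi_1,\xi_2)$. The second map is onto, because $\V$ contains $H^{1+s}(\R^3)$.

If $d=2$, then $\Gamma=\{0\}$. In this case we set $H^s(\Gamma)=L^2(\Gamma)=\R$, $\int_\Gamma v=v$, and $|v|_{\sigma,\Gamma}=0$.

The \emph{reduced energy} is the convex functional
\[
E(v)\coloneqq\frac12|v|_{s,\Gamma}^2+\int_\Gamma A(v),\qquad v\in H^s(\Gamma).
\]
In two dimensions, $E=A$.

\section{Fractional, semilinear PDEs}\label{sec:pde}

Define $F:\V\to\X$ by $F(u)\coloneqq\Lambda^su+\fa(u)$. On a polygon, $F$ is continuous because $u\mapsto\fa(u)$ is continuous from $\V$ to $H_0^1(\Omega)$. On $\R^d$, \eqref{eq:mult} shows that $F$ is of class $C^1$, with $F'(u)=\Lambda^s+\fa'(u)$. Since $(\Lambda^su,w)_{1-s}=(\nabla u,\nabla w)_0$ for $w\in\X$ with $\|w\|_1<\infty$, we have
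\begin{equation}\label{eq:expand}
\|F(u)\|_{1-s}^2=\|u\|_{1+s}^2+2\int_\Omega\fa'(u)|\nabla u|^2\dd x+\|\fa(u)\|_{1-s}^2 .
\end{equation}

\begin{lemma}[a priori bound]\label{lem:apriori}
Let $u\in\V$ and $\|F(u)\|_{1-s}\le M$. Then $\|u\|_{1+s}\le M$, and the extension of $u$ by zero is bounded in $\X(\R^d)$ by a constant that depends only on $M$, $s$, $d$, and $\fa$.
\end{lemma}
\begin{proof}
By \eqref{eq:expand}, both $\|u\|_{1+s}$ and $\|\fa(u)\|_{1-s}$ are at most $M$. The truncation $u_\delta\coloneqq\max\{-\delta,\min\{u,\delta\}\}$ is a function of $\fa(u)$ with Lipschitz constant $1/m$. It is therefore bounded in $\X(\R^d)$, and the measure of $\{|u|>\delta\}$ is bounded. The function $w\coloneqq u-u_\delta\in H_0^1(\Omega)$ vanishes outside this set. Poincar\'e's inequality gives
\[
\|w\|_{H^1}^2\lesssim\|\nabla w\|_0^2=(\nabla u,\nabla w)_0\le\|u\|_{1+s}\|w\|_{1-s}\le M\|w\|_{H^1}.
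\]
Hence $w$ is bounded in $H^1(\R^d)\hookrightarrow\X(\R^d)$.
\end{proof}

\begin{lemma}[linearized equation]\label{lem:linear}
Let $\Omega=\R^d$, and let $u_1,u_2$ belong to a bounded subset of $\V$. Set $c\coloneqq\Psi_1(u_1,u_2)$ and $L\coloneqq\Lambda^s+c$.
\begin{itemize}
\item[(i)] If $w\in\V$ and $cw\in L^2$, then $w\in L^2$.
\item[(ii)] $L:H^{1+2s}\to H^1$ and $L:\V\to\X$ are isomorphisms, with uniformly bounded inverses.
\end{itemize}
\end{lemma}
\begin{proof}
We have $0\le c\lesssim1$. Moreover, $c\ge m$ outside the set $Z\coloneqq\{|u_1|+|u_2|>\delta\}$, and $|Z|\lesssim1$. Since $w$ is bounded, (i) follows.

For $\psi\in H^s$, H\"older's inequality gives
\[
\|\psi\|_0^2\le m^{-1}(c\psi,\psi)_0+|Z|^{1/3}\|\psi\|_{L^3}^2 .
\]
Here $\|\psi\|_{L^3}\lesssim\|\psi\|_{d/6}$ and $d/6<s$. Interpolation and Young's inequality thus show that $L$ is uniformly coercive on $H^s$. For $\zeta\in H^1$, the solution $\psi\in H^s$ of $L\psi=\zeta$ lies in $H^{2s}\subset H^1\subset L^6$. Since $\|\nabla c\|_{L^3}\lesssim1$, we obtain $c\psi\in H^1$, and hence $\|\psi\|_{H^{1+2s}}\lesssim\|\zeta\|_{H^1}$.

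Now let $h\in\X$, $c_0\coloneqq\fa'(0)$, and $w_0\coloneqq(\Lambda^s+c_0)^{-1}h\in\V$. Both $c_0-c$ and $w_0$ lie in $L^4\cap L^\infty$ and have gradients in $L^2$, so their product lies in $H^1$. Then $w\coloneqq w_0+L^{-1}((c_0-c)w_0)$ solves $Lw=h$, and $\|w\|_\V\lesssim\|h\|_{1-s}$. Finally, if $w\in\V$ and $Lw=0$, then $cw=-\Lambda^sw\in L^2$. By (i), $w\in H^s$, and coercivity gives $w=0$.
\end{proof}

\begin{proposition}[well-posedness]\label{pro:wp}
The map $F:\V\to\X$ is bijective, and $\cS\coloneqq F^{-1}$ is sequentially weakly continuous. If $\Omega=\R^d$, then $\cS$ is of class $C^1$ and Lipschitz on bounded sets.
\end{proposition}
\begin{proof}
On a polygon, \eqref{eq:state} has a unique solution in $\HH^{2s}(\Omega)\cap C(\bar\Omega)$ for each $q\in L^2(\Omega)$. This is \cite[Theorem 4.2]{OS} for $s<1$, and it is classical for $s=1$. Then $\fa(u)\in H_0^1(\Omega)\subset\X$, so $q\in\X$ implies $u\in\V$.

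On $\R^d$ we have $F(u_1)-F(u_2)=L(u_1-u_2)$, with $L$ as in Lemma~\ref{lem:linear}. By the two lemmas, $F$ is injective and its inverse is Lipschitz on bounded sets. The range of $F$ is therefore closed. It is open by the inverse function theorem, so it equals $\X$, and $\cS$ is of class $C^1$.

In both cases, if $q_k\rightharpoonup q$, then $u_k\coloneqq\cS q_k$ is bounded in $\V$. If a subsequence converges weakly to $u$, then along it $\fa(u_k)$ is bounded in $\X$ and converges locally uniformly to $\fa(u)$. Hence $F(u)=q$.
\end{proof}

\section{A sharp estimate for the state}\label{sec:estimate}

\subsection{The tangential second derivative}

Let $r\coloneqq|x'|$. Let $\nu$ and $\tau$ be the radial and angular unit vectors in the $x'$ plane, and let $\partial_\tau\coloneqq\tau\cdot\nabla$. The entries of the Hessian of $v$ in this frame are denoted by $v_{\nu\nu}$, $v_{\nu\tau}$, and $v_{\tau\tau}$. We will test the state equation with
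\begin{equation}\label{eq:T}
Tv\coloneqq-v_{\tau\tau}=-\operatorname{div}(\tau\,\partial_\tau v)-\frac{x'}{r^2}\cdot\nabla'v\qquad(r>0).
\end{equation}
The operator $T:D(\Lambda)\to L^2(\Omega)$ is bounded.

\begin{lemma}[integration by parts]\label{lem:parts}
Every $v\in D(\Lambda)$ satisfies
\begin{align}
(\fa(v),Tv)_0&=2\pi\int_\Gamma A(v)+\int_\Omega\fa'(v)|\partial_\tau v|^2\dd x,\label{eq:Ta}\\
(v,Tv)_0&\ge\pi\|\gamma v\|_{L^2(\Gamma)}^2,\label{eq:T0}\\
(\Lambda v,Tv)_0&\ge\|Tv\|_0^2+\pi|\gamma v|_{1,\Gamma}^2.\label{eq:T1}
\end{align}
\end{lemma}
\begin{proof}
Since $v$ is bounded, $\fa(v)\in H_0^1(\Omega)$ and $A(v)\in W_0^{1,1}(\Omega)$. The field $\tau$ is tangent to $\{r=\varepsilon\}$, and $x'/r^2$ is divergence free for $r>0$. For small $\varepsilon$, \eqref{eq:T} therefore gives
\[
\int_{\{r>\varepsilon\}}\fa(v)\,Tv\dd x=\int_{\{r>\varepsilon\}}\fa'(v)|\partial_\tau v|^2\dd x+\frac1\varepsilon\int_{\{r=\varepsilon\}}A(v).
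\]
The map $x'\mapsto v(x',\cdot)\in L^2(\Gamma)$ is continuous, so letting $\varepsilon\downarrow0$ proves \eqref{eq:Ta}. The choice $\fa(y)=y$ gives \eqref{eq:T0}.

Let $D'^2v$ be the Hessian in $x'$, and let $\Delta'v$ be its trace. Then
\[
v_{\nu\nu}v_{\tau\tau}=\det D'^2v+v_{\nu\tau}^2\ge\tfrac12\big(|\Delta'v|^2-|D'^2v|^2\big).
\]
The right-hand side has integral zero. This follows from Plancherel's theorem on $\R^d$. On a polygon it is the identity $\|D^2v\|_0=\|\Delta v\|_0$ for $v\in H^2(\Omega)\cap H_0^1(\Omega)$; see \cite[Section 4.3.1]{Grisvard}. Since $\Delta'v=v_{\nu\nu}+v_{\tau\tau}$, this proves \eqref{eq:T1} for $d=2$.

For $d=3$ we may assume, by density, that $v\in C_0^\infty(\R^3)$. The additional term is $(-\partial_3^2v,Tv)_0=(\partial_3v,T\partial_3v)_0$, which is at least $\pi|\gamma v|_{1,\Gamma}^2$ by \eqref{eq:T0}.
\end{proof}

The next lemma interpolates between \eqref{eq:T0} and \eqref{eq:T1} without loss in the constants.

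\begin{lemma}[fractional powers]\label{lem:frac}
Every $u\in D(\Lambda)$ satisfies
\begin{equation}\label{eq:Ts}
(\Lambda^su,Tu)_0\ge s\|Tu\|_{s-1}^2+\pi|\gamma u|_{s,\Gamma}^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $s=1$ this is \eqref{eq:T1}, so let $s<1$. Given $t>0$, set
\[
R\coloneqq(\Lambda+t)^{-1},\qquad g\coloneqq RTu,\qquad v\coloneqq tR(u+2g)\in D(\Lambda).
\]
Then $\Lambda Ru=(u-v)+2tRg$ and $u-v=t^{-1}\Lambda v-2g$. Using these relations, and then \eqref{eq:T0} and \eqref{eq:T1}, we find
\begin{align*}
(\Lambda Ru,Tu)_0&=(u-v,T(u-v))_0+t^{-1}(\Lambda v,Tv)_0-2(g,Tv)_0+2t\|g\|_0^2\\
&\ge\pi\Big(\|\gamma u-\gamma v\|_{L^2(\Gamma)}^2+t^{-1}|\gamma v|_{1,\Gamma}^2\Big)+t^{-1}\|Tv-tg\|_0^2+t\|g\|_0^2 .
\end{align*}
Let $\Lambda_\Gamma\coloneqq-\partial_3^2$ if $d=3$, and $\Lambda_\Gamma\coloneqq0$ if $d=2$. For $\lambda\ge0$, the minimum of $|a-b|^2+t^{-1}\lambda|b|^2$ over $b$ is $\lambda(\lambda+t)^{-1}|a|^2$. Applying this to each frequency on $\Gamma$ gives
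\[
(\Lambda Ru,Tu)_0\ge t\|RTu\|_0^2+\pi\big(\Lambda_\Gamma(\Lambda_\Gamma+t)^{-1}\gamma u,\gamma u\big)_{L^2(\Gamma)} .
\]
We integrate with respect to $\mathrm d\beta(t)\coloneqq\pi^{-1}\sin(\pi s)\,t^{s-1}\dd t$. The formulas
\[
\int_0^\infty\frac{\lambda}{\lambda+t}\dd\beta(t)=\lambda^s,\qquad
\int_0^\infty\frac{t}{(\lambda+t)^2}\dd\beta(t)=s\lambda^{s-1}
\]
then yield \eqref{eq:Ts}.
\end{proof}

In particular, $\|Tu\|_{s-1}$ is finite, and $s\|Tu\|_{s-1}\le\|u\|_{1+s}$. Thus $T$ extends to a bounded map from $\V$ to $\HH^{s-1}(\Omega)$, and
\[
Q\coloneqq2s\,\Lambda^{s-1}T:\V\to\X
\]
is linear and bounded. Note that $Q$ does not depend on $\fa$.

\begin{theorem}[sharp estimate]\label{thm:ineq}
Let $\Omega$ be a bounded, convex polygon, $\R^2$, or $\R^3$. If $q\in\X$ and $u=\cS q$, then
\begin{equation}\label{eq:main}
\|q\|_{1-s}^2\ge8\pi s\,E(\gamma u)+\|q-Qu\|_{1-s}^2+4s\int_\Omega\fa'(u)|\partial_\tau u|^2\dd x .
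\end{equation}
In particular, \eqref{eq:pointwise} holds when $d=2$.
\end{theorem}
\begin{proof}
With $q=F(u)$, every term is continuous in $u\in\V$. We may therefore take $u\in D(\Lambda)$. Then
\[
\|q\|_{1-s}^2-\|q-Qu\|_{1-s}^2=4s\Big[(\Lambda^su,Tu)_0-s\|Tu\|_{s-1}^2+(\fa(u),Tu)_0\Big],
\]
and we apply \eqref{eq:Ts} and \eqref{eq:Ta}. For \eqref{eq:pointwise}, place the origin at $z$.
\end{proof}

\subsection{The cases of equality}

In this subsection, $\Omega=\R^d$. We call $u$ \emph{axisymmetric} if it is invariant under rotations of $x'$.

\begin{lemma}[axisymmetric functions]\label{lem:axi}
Let $u\in\V$ be axisymmetric.
\begin{itemize}
\item[(i)] $x'Tu=-\nabla'u$ in the sense of distributions, and \eqref{eq:main} is an equality for $q=F(u)$.
\item[(ii)] If $\gamma u=0$ and $Lu=Qu$, with $L$ as in Lemma~\ref{lem:linear}, then $u=0$.
\end{itemize}
\end{lemma}
\begin{proof}
We regard $\hat u$ as a function of $\rho\coloneqq\xi_1^2+\xi_2^2$ and $\eta\coloneqq\xi_3$, and we set $\lambda\coloneqq\rho+\eta^2$ and $\mathrm d\omega\coloneqq\mathrm d\eta/(2\pi)$. If $d=2$, we take $\eta=0$ and let $\omega$ be the unit mass there. Define
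\[
g(\rho,\eta)\coloneqq\int_\rho^\infty\hat u(\rho',\eta)\dd\rho' .
\]
In these variables, $(2\pi)^{-d}\dd\xi$ becomes $(4\pi)^{-1}\dd\rho\dd\omega$, and the Fourier transform of $\gamma u$ is $g(0,\cdot)/(4\pi)$.

\emph{Step 1: proof of} (i). Suppose first that $\hat u$ is smooth and compactly supported in $\{\rho>0\}$. Such functions are dense among the axisymmetric elements of $\V$. As a function of $\xi$, $g$ is then smooth and compactly supported, and $\partial_{\xi_k}g=-2\xi_k\hat u$ for $k=1,2$. Its inverse transform $\psi$ therefore satisfies $x'\psi=-2\nabla'u$. Since $Tu=-r^{-1}\partial_ru$, this means that
\begin{equation}\label{eq:fourier}
x'Tu=-\nabla'u,\qquad\widehat{Tu}=\tfrac12g,\qquad\widehat{Qu}=s\lambda^{s-1}g .
\end{equation}
As $\hat u=-\partial_\rho g$, an integration by parts gives
\begin{align*}
(\Lambda^su,Tu)_0&=-\frac1{16\pi}\iint\lambda^s\partial_\rho|g|^2\dd\rho\dd\omega\\
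&=\frac1{16\pi}\int|\eta|^{2s}|g(0,\eta)|^2\dd\omega+\frac{s}{16\pi}\iint\lambda^{s-1}|g|^2\dd\rho\dd\omega
=\pi|\gamma u|_{s,\Gamma}^2+s\|Tu\|_{s-1}^2 .
\end{align*}
So \eqref{eq:Ts} is an equality, and hence so is \eqref{eq:main}. By density and the bound $\|\hat u\|_{L^1}\lesssim\|u\|_\V$, the equality in \eqref{eq:main} and the relations \eqref{eq:fourier} extend to all axisymmetric $u\in\V$.

\emph{Step 2: proof of} (ii). Since $\lambda\ge\rho$ and $\frac12<s\le1$, Hardy's inequality yields
\[
\int_0^\infty\lambda^{2s-2}|g|^2\dd\rho\le\int_0^\infty\rho^{2s-2}|g|^2\dd\rho\le\frac4{(2s-1)^2}\int_0^\infty\rho^{2s}|\hat u|^2\dd\rho .
\]
Thus $Qu\in L^2$ and $cu=Qu-\Lambda^su\in L^2$. By Lemma~\ref{lem:linear}(i), $u\in L^2$. Since $\gamma u=0$, we have $g(0,\eta)=0$ for almost every $\eta$. For almost every $\eta$ and all $0<\varepsilon<N$, it follows that
\[
\int_\varepsilon^N\lambda^{s-1}\partial_\rho|g|^2\dd\rho
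=\Big[\lambda^{s-1}|g|^2\Big]_{\rho=\varepsilon}^{\rho=N}+(1-s)\int_\varepsilon^N\lambda^{s-2}|g|^2\dd\rho
\ge-\varepsilon^s\int_0^\varepsilon|\hat u|^2\dd\rho .
\]
Letting $\varepsilon\downarrow0$ and $N\uparrow\infty$, we obtain
\[
(Qu,u)_0=-\frac s{8\pi}\iint\lambda^{s-1}\partial_\rho|g|^2\dd\rho\dd\omega\le0 .
\]
Therefore $\|u\|_s^2\le(Lu,u)_0\le0$, and $u=0$.
\end{proof}

We now show that stationarity alone forces equality in \eqref{eq:main}. The idea is simplest for $s=1$. A stationary control satisfies $Lq=0$ away from $\Gamma$, where $L=F'(u)$. Formally, $L(x_kq)=-2\partial_kq$ for $k=1,2$. Differentiating the state equation gives $L\partial_ku=\partial_kq$. Since $L$ is injective, $x_kq=-2\partial_ku$.

\begin{proposition}[a first integral]\label{pro:integral}
Let $u\in\V$ and $q=F(u)$. Assume that
\begin{equation}\label{eq:stat}
(q,F'(u)\phi)_{1-s}=0\qquad\text{for all }\phi\in\V\text{ with }\gamma\phi=0 .
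\end{equation}
Then $u$ is axisymmetric and $q=Qu$.
\end{proposition}
\begin{proof}
Let $L\coloneqq F'(u)$, $k\in\{1,2\}$, and $\zeta\in C_0^\infty(\R^d)$. Lemma~\ref{lem:linear} with $u_1=u_2=u$ shows that $\psi\coloneqq L^{-1}\zeta\in H^{1+2s}$. For $0<\varepsilon<1$, set $\chi_\varepsilon\coloneqq(e^{\ii\varepsilon x_k}-1)/(\ii\varepsilon)$. The real and imaginary parts of $\chi_\varepsilon\psi$ are admissible in \eqref{eq:stat}, and
\[
L(\chi_\varepsilon\psi)=\chi_\varepsilon\zeta+e^{\ii\varepsilon x_k}M_\varepsilon\psi,
\]
where $M_\varepsilon$ is the Fourier multiplier with symbol $(|\xi+\varepsilon e_k|^{2s}-|\xi|^{2s})/(\ii\varepsilon)$. This symbol is bounded in modulus by $2s(1+|\xi|)^{2s-1}$, and it converges pointwise to $-2s\,\ii\xi_k|\xi|^{2s-2}$. By dominated convergence,
\[
L(\chi_\varepsilon\psi)\to x_k\zeta-2s\Lambda^{s-1}\partial_k\psi\quad\text{in }H^1\hookrightarrow\X .
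\]
We pass to the limit in \eqref{eq:stat} and insert $q=\Lambda^su+\fa(u)$. Plancherel's theorem gives
\begin{align*}
(q,x_k\zeta)_{1-s}&=2s\,(q,\Lambda^{s-1}\partial_k\psi)_{1-s}\\
&=-2s\big[(\partial_ku,\Lambda^s\psi)_0+(\fa'(u)\partial_ku,\psi)_0\big]=-2s\,(\partial_ku,\zeta)_0 .
\end{align*}
Thus $P\coloneqq\Lambda^{1-s}q\in\HH^{s-1}(\R^d)$ satisfies $x'P=-2s\nabla'u$ in the sense of distributions. It follows that $x_1\partial_2u=x_2\partial_1u$, so $u$ is axisymmetric.

By Lemma~\ref{lem:axi}(i), $x'(P-2sTu)=0$. The Fourier transform $h$ of $P-2sTu$ is therefore independent of $(\xi_1,\xi_2)$. Since $|\xi|^{s-1}h\in L^2$, it vanishes. Hence $q=2s\Lambda^{s-1}Tu=Qu$.
\end{proof}

\begin{theorem}[the cost of a prescribed trace]\label{thm:price}
Let $\Omega=\R^d$ and $v\in H^s(\Gamma)$. Then
\[
\min\{\|q\|_{1-s}^2:q\in\X,\ \gamma\cS q=v\}=8\pi s\,E(v),
\]
and the minimizer is unique. Its state $U_v$ is the only axisymmetric solution in $\V$ of
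\begin{equation}\label{eq:U}
\Lambda^sU+\fa(U)=QU,\qquad\gamma U=v .
\end{equation}
\end{theorem}
\begin{proof}
The admissible set is nonempty because $\gamma$ is onto, and it is sequentially weakly closed by Proposition~\ref{pro:wp}. So a minimizer exists. Its state satisfies \eqref{eq:stat}, and is therefore an axisymmetric solution of \eqref{eq:U}. Lemma~\ref{lem:axi}(i) gives the minimal value. The difference of two axisymmetric solutions of \eqref{eq:U} vanishes by Lemma~\ref{lem:axi}(ii).
\end{proof}

\begin{remark}[choice of the norm]\label{rem:norm}
Let $\Omega=\R^2$, $\fa(y)=my$, and $1-2s<\sigma<1$. By the Cauchy--Schwarz inequality, the least value of $\|q\|_\sigma^2$ subject to $u(0)=y$ is
\[
4\pi y^2\Big(\int_0^\infty\frac{\rho^{-\sigma}}{(\rho^s+m)^2}\dd\rho\Big)^{-1}=C_{s,\sigma}\,m^{2-(1-\sigma)/s}y^2 .
\]
This is a function of $A(y)=my^2/2$ only when $\sigma=1-s$.
\end{remark}

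\section{The optimal control problem}\label{sec:control}

Let $j(q)\coloneqq J(\cS q,q)$. By Proposition~\ref{pro:wp}, $j$ is sequentially weakly lower semicontinuous. It is also coercive, so it attains its minimum on every nonempty, closed, convex subset of $\X$.

\begin{remark}[nonconvexity]
Let $\Omega=\R^d$. Unless $\fa$ is linear, $j$ is nonconvex for some targets. Indeed, suppose that $j$ is convex for all targets. Letting one target $u_z$ tend to $\pm\infty$ shows that $q\mapsto\cS q(z)$ is affine. By translation invariance, $\cS$ is affine, and hence so is $\fa$.
\end{remark}

\subsection{First order optimality conditions}

Let $\Omega=\R^d$, and let the control range over all of $\X$. A control $q$, with state $u$, is \emph{stationary} if $j'(q)=0$. Since $F$ is a diffeomorphism, this is equivalent to
\begin{equation}\label{eq:first}
\sum_{z\in\cD}(u(z)-u_z)\phi(z)+\alpha\,(q,F'(u)\phi)_{1-s}=0\qquad\forall\phi\in\V .
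\end{equation}
In terms of $p\coloneqq-\alpha\Lambda^{1-s}q$, this is the adjoint equation
\[
(-\Delta)^sp+\fa'(u)p=\sum_{z\in\cD}(u(z)-u_z)\delta_z .
\]
A point of $\R^2$, or a collinear subset of $\R^3$, can be moved into $\Gamma$ by a rigid motion. For $\cD\subset\Gamma$ we define
\[
K(v)\coloneqq\frac12\sum_{z\in\cD}|v(z)-u_z|^2+4\pi s\alpha\,E(v),\qquad v\in H^s(\Gamma).
\]
This functional is Gateaux differentiable. It is strictly convex, because of the first term if $d=2$ and because of $|v|_{s,\Gamma}^2$ if $d=3$.

\begin{theorem}[sufficiency of the first order conditions]\label{thm:main}
Let $\Omega=\R^d$ with $d\in\{2,3\}$, and let $\cD\subset\Gamma$. For all targets and all $\alpha>0$, the functional $j$ has exactly one stationary point $\bar q\in\X$, and $\bar q$ is its global minimizer. The functional $K$ has a unique minimizer $\bar v$, and the optimal state and adjoint state satisfy
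\[
\bar u=U_{\bar v},\qquad\bar q=Q\bar u,\qquad x'\bar p=2s\alpha\nabla'\bar u,\qquad j(\bar q)=K(\bar v).
\]
In particular, \eqref{eq:red2} holds if $d=2$, and \eqref{eq:red3} holds if $d=3$.
\end{theorem}
\begin{proof}
A global minimizer exists and is stationary. Let $q$ be any stationary point, and set $u\coloneqq\cS q$ and $v\coloneqq\gamma u$. Since $\cD\subset\Gamma$, \eqref{eq:first} implies \eqref{eq:stat}. By Proposition~\ref{pro:integral} and Theorem~\ref{thm:price}, we have $u=U_v$, $q=Qu$, and $j(q)=K(v)$.

By Theorem~\ref{thm:ineq}, the function $w\mapsto J(w,F(w))-K(\gamma w)$ is nonnegative on $\V$. It vanishes at $u$, so its derivative vanishes there. Together with \eqref{eq:first}, this gives $K'(v)\gamma\phi=0$ for all $\phi\in\V$. As $\gamma$ is onto, $K'(v)=0$. Thus $v$ is the unique minimizer $\bar v$ of $K$, and $u=U_{\bar v}$ is uniquely determined.

The equation $K'(\bar v)=0$ is \eqref{eq:red2} or \eqref{eq:red3}. The formula for $\bar p=-2s\alpha T\bar u$ follows from Lemma~\ref{lem:axi}(i).
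\end{proof}

\subsection{Global quadratic growth}

The next proof uses the usual contradiction argument for sufficient conditions, as in \cite[Section 5.3]{OS}. The two remainders in \eqref{eq:main} take the place of the second order hypothesis.

\begin{theorem}[quadratic growth]\label{thm:growth}
In the setting of Theorem~\ref{thm:main}, assume that $\fa'>0$ on $\R$. Then there is $\mu>0$ such that
\[
j(q)\ge j(\bar q)+\frac\mu2\|q-\bar q\|_{1-s}^2\qquad\forall q\in\X .
\]
\end{theorem}
\begin{proof}
Otherwise there are controls $q_k$ such that
\begin{equation}\label{eq:contra}
j(q_k)-j(\bar q)<\frac{t_k^2}k,\qquad t_k\coloneqq\|q_k-\bar q\|_{1-s}>0 .
\end{equation}

\emph{Step 1: compactness.} Since $j(q)\ge\frac\alpha2\|q\|_{1-s}^2$, the sequence $\{q_k\}$ is bounded. It is therefore minimizing, and Theorem~\ref{thm:main} gives $q_k\rightharpoonup\bar q$. Hence $u_k\coloneqq\cS q_k$ is bounded in $\V$ and converges locally uniformly to $\bar u$. By Proposition~\ref{pro:wp}, $\phi_k\coloneqq(u_k-\bar u)/t_k$ is bounded in $\V$. We pass to a subsequence with $\phi_k\rightharpoonup\phi$.

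\emph{Step 2: $\phi=0$.} Let $m_1>0$ be a lower bound for $\fa'$ on an interval that contains the values of $\bar u$ and of all $u_k$. Then
\[
K(\gamma u_k)-K(\bar v)\ge2\pi s\alpha m_1t_k^2\|\gamma\phi_k\|_{L^2(\Gamma)}^2 .
\]
Set $L_k\coloneqq\Lambda^s+\Psi_1(u_k,\bar u)$. Since $\bar q=Q\bar u$ and $\partial_\tau\bar u=0$, we have $q_k-Qu_k=t_k(L_k-Q)\phi_k$ and $\partial_\tau u_k=t_k\partial_\tau\phi_k$. Thus \eqref{eq:main} and \eqref{eq:contra} imply
\[
2\pi sm_1\|\gamma\phi_k\|_{L^2(\Gamma)}^2+\frac12\|(L_k-Q)\phi_k\|_{1-s}^2+2sm_1\|\partial_\tau\phi_k\|_0^2<\frac1{\alpha k}.
\]
In the limit, $\gamma\phi=0$, $\phi$ is axisymmetric, and $F'(\bar u)\phi=Q\phi$. Lemma~\ref{lem:axi}(ii) gives $\phi=0$.

\emph{Step 3: contradiction.} We have $q_k-\bar q=t_kF'(\bar u)\phi_k+t_k^2\Psi_2(u_k,\bar u)\phi_k^2$. Expanding the squares in $J$ and using \eqref{eq:first} at $\bar u$, we obtain
\[
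\frac{j(q_k)-j(\bar q)}{t_k^2}=\frac12\sum_{z\in\cD}\phi_k(z)^2+\frac\alpha2+\alpha\big(\bar q,\Psi_2(u_k,\bar u)\phi_k^2\big)_{1-s}.
\]
By \eqref{eq:mult}, the functions $\Psi_2(u_k,\bar u)\phi_k^2$ are bounded in $\X$. They tend to zero locally uniformly, and hence weakly in $\X$. The right-hand side therefore tends to $\alpha/2$, which contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Two observation points in the plane}

Theorem~\ref{thm:price} also shows that the condition $\cD\subset\Gamma$ cannot be dropped when $d=2$. The last step below deduces nonuniqueness from nonconvexity, in the spirit of \cite{CH}.

\begin{theorem}[nonuniqueness]\label{thm:two}
Let $\Omega=\R^2$, and let $\fa$ be constant on an interval $[y_0,y_1]$ with $y_0<y_1$. Then there is $z\ne0$ with the following property. For $\cD=\{0,z\}$ and every sufficiently large $\alpha$, there are targets for which $j$ has at least two global minimizers in $\X$.
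\end{theorem}
\begin{proof}
\emph{Step 1: choice of $z$.} Let $y_*\coloneqq(y_0+y_1)/2$ and $q_y\coloneqq F(U_y)=QU_y$. Suppose that $U_{y_*}=(U_{y_0}+U_{y_1})/2$. Since $Q$ is linear, $q_{y_*}$ is then the midpoint of the distinct controls $q_{y_0}$ and $q_{y_1}$. But $\|q_y\|_{1-s}^2=8\pi sA(y)$ is affine on $[y_0,y_1]$, which contradicts the strict convexity of the squared norm. Hence there is a point $z$, necessarily nonzero, with
\[
U_{y_*}(z)\ne\tfrac12\big(U_{y_0}(z)+U_{y_1}(z)\big).
\]

\emph{Step 2: a nonconvex function.} For $(y,t)\in\R^2$, define
\[
W(y,t)\coloneqq\min\{\tfrac12\|q\|_{1-s}^2:\cS q(0)=y,\ \cS q(z)=t\}.
\]
By Proposition~\ref{pro:wp}, the minimum is attained and $W$ is lower semicontinuous. By Theorem~\ref{thm:price}, $W(y,t)\ge4\pi sA(y)$, with equality exactly when $t=U_y(z)$. Equality holds at the two points $(y_i,U_{y_i}(z))$ and fails at their midpoint. Since $A$ is affine on $[y_0,y_1]$, $W$ is not convex. For large $\alpha$, neither is $G\coloneqq\frac12|\cdot|^2+\alpha W$.

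\emph{Step 3: choice of the targets.} Let $G^{**}$ be the convex envelope of $G$, and choose $\mathbf y\in\R^2$ with $G^{**}(\mathbf y)<G(\mathbf y)$. Since $G$ is lower semicontinuous and superlinear, there is a finite convex combination $\mathbf y=\sum_i\theta_i\mathbf y_i$, with $\theta_i>0$, such that $G^{**}(\mathbf y)=\sum_i\theta_iG(\mathbf y_i)$; see \cite[Section X.1.5]{HUL}. At least two of the points $\mathbf y_i$ are distinct.

Let $\mathbf b$ be a subgradient of $G^{**}$ at $\mathbf y$. Then each $\mathbf y_i$ minimizes $\mathbf x\mapsto G(\mathbf x)-\mathbf b\cdot\mathbf x$, and therefore also $\frac12|\cdot-\mathbf b|^2+\alpha W$. The controls that attain $W(\mathbf y_i)$ are global minimizers of $j$ for the targets $\mathbf b$.
\end{proof}

\subsection{Convex polygons and control bounds}

Let $\Omega_n$ be bounded, convex polygons, and let $\cD_n=\{z_{n,1},\dots,z_{n,N}\}\subset\Omega_n$. Assume that the distances of these points from each other and from $\partial\Omega_n$ tend to infinity. An example is a dilation of a fixed configuration, which amounts to a small diffusion limit. The parameter $\alpha$ and the targets $\mathsf u_1,\dots,\mathsf u_N$ are fixed. Let $a_n\le0\le b_n$ satisfy $-a_n,b_n\to\infty$, where infinite bounds are allowed. We denote the reduced cost by $j_n$, and we let $\bar y_i$ be the minimizer of
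\[
K_i(y)\coloneqq\tfrac12|y-\mathsf u_i|^2+4\pi s\alpha A(y).
\]

\begin{theorem}[separated observation points]\label{thm:polygon}
Let $q_n$ be a global minimizer of $j_n$ over $\{q\in\X(\Omega_n):a_n\le q\le b_n\}$, with state $u_n$. Then
\[
j_n(q_n)\to\sum_{i=1}^NK_i(\bar y_i),\qquad u_n(z_{n,i}+x)\to U_{\bar y_i}(x)\quad\forall x\in\R^2,\ i=1,\dots,N.
\]
\end{theorem}
\begin{proof}
We extend functions by zero and write $\Lambda_n$ and $F_n$ for the operators on $\Omega_n$. The kernel of $e^{-t\Lambda_n}$ lies between zero and the Gaussian kernel. After translation by $z_{n,i}$ it converges pointwise to the Gaussian kernel, by comparison with large discs. For $0<\sigma<2$, the spectral theorem gives
\begin{equation}\label{eq:heat}
\|v\|_\sigma^2=c_\sigma\int_0^\infty t^{1-\sigma}\|\partial_te^{-t\Lambda}v\|_0^2\dd t,
\end{equation}
with $c_\sigma$ independent of the domain. We use this formula only if $s<1$. If $s=1$, all terms in \eqref{eq:expand} are local, and the corresponding steps are immediate.

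\emph{Step 1: upper bound.} Let $\varphi^i\in C_0^\infty(\R^2)$ and $\varphi_n\coloneqq\sum_i\varphi^i(\cdot-z_{n,i})$. Let $v_n$ be $\varphi_n$ or $\fa(\varphi_n)$. For large $n$, we have $v_n=\sum_iv^i(\cdot-z_{n,i})$ with fixed, compactly supported $v^i\in C^2(\R^2)$. Hence
\[
\|\partial_te^{-t\Lambda_n}v_n\|_0^2=(e^{-2t\Lambda_n}\Delta v_n,\Delta v_n)_0\to\sum_i\|\partial_te^{t\Delta}v^i\|_0^2,
\]
and the left-hand side is at most $C\min\{1,t^{-2}\}$. Dominated convergence in \eqref{eq:heat}, together with \eqref{eq:expand}, yields
\begin{equation}\label{eq:recovery}
\|F_n(\varphi_n)\|_{1-s}^2\to\sum_i\|F(\varphi^i)\|_{1-s}^2 ,
\end{equation}
where the right-hand side refers to $\R^2$.

For $s<1$, $\Lambda_n^s\varphi_n$ is a fixed multiple of $\int_0^\infty(\varphi_n-e^{-t\Lambda_n}\varphi_n)t^{-1-s}\dd t$, and $\|\varphi_n-e^{-t\Lambda_n}\varphi_n\|_{L^\infty}\lesssim\min\{1,t\}$. So $F_n(\varphi_n)$ is uniformly bounded, and it is admissible for large $n$. Letting $\varphi^i\to U_{\bar y_i}$ in $\V(\R^2)$, we obtain $\limsup j_n(q_n)\le\sum_iK_i(\bar y_i)$.

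\emph{Step 2: compactness.} The norms $\|q_n\|_{1-s}$ are bounded. Since $A(y)\to\infty$ as $|y|\to\infty$, \eqref{eq:pointwise} shows that $u_n$ is bounded in $L^\infty$. By Lemma~\ref{lem:apriori}, it is also bounded in $\X(\R^2)$. Along a subsequence, $u_n(z_{n,i}+\cdot)$ converges weakly-$*$ in $L^\infty$ to some $u^i\in\X(\R^2)$. Therefore $(e^{-t\Lambda_n}u_n)(z_{n,i}+x)\to e^{t\Delta}u^i(x)$ for all $x$ and all $t>0$.

The Gaussian bound gives $\|e^{-t\Lambda_n}\|_{L^2\to L^\infty}\lesssim t^{-1/2}$. Hence, uniformly in $n$,
\[
\|\Lambda_ne^{-t\Lambda_n}u_n\|_{L^\infty}\lesssim t^{s/2-1}\|u_n\|_{1+s},\qquad
\|u_n-e^{-t\Lambda_n}u_n\|_{L^\infty}\lesssim t^{s/2}.
\]
It follows that $u^i$ has a continuous representative, to which $u_n(z_{n,i}+\cdot)$ converges at every point.

\emph{Step 3: lower bound.} Let $(v_n,\sigma)$ be $(u_n,1+s)$ or $(\fa(u_n),1-s)$, and let $v^i$ be $u^i$ or $\fa(u^i)$, respectively. The translates of $e^{-t\Lambda_n}v_n$ converge pointwise and boundedly, so their time derivatives converge as distributions. We restrict the integral in \eqref{eq:heat} to the sets $(1/R,R)\times B_R(z_{n,i})$, which are disjoint for large $n$. Weak lower semicontinuity and the limit $R\uparrow\infty$ give
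\[
\sum_i\|v^i\|_\sigma^2\le\liminf_{n\to\infty}\|v_n\|_\sigma^2 .
\]
In particular, $u^i\in\V(\R^2)$. The middle term of \eqref{eq:expand} equals $2\|\nabla\Theta(u_n)\|_0^2$, where $\Theta'=\sqrt{\fa'}$, so it is lower semicontinuous in the same way. Consequently,
\[
\liminf_{n\to\infty}j_n(q_n)\ge\sum_i\Big[\frac12|u^i(0)-\mathsf u_i|^2+\frac\alpha2\|F(u^i)\|_{1-s}^2\Big].
\]
By Theorem~\ref{thm:main}, the $i$th term is at least $K_i(\bar y_i)$, with equality only if $u^i=U_{\bar y_i}$. Step 1 forces equality for every $i$. The limits do not depend on the subsequence, so the whole sequence converges.
\end{proof}

\begin{corollary}[optimality of the constant]\label{cor:sharp}
Fix a bounded, convex polygon $\Omega$, a point $z\in\Omega$, and $\fa$. No constant larger than $8\pi s$ makes \eqref{eq:pointwise} valid at $z$ for all controls and all nonlinearities $t\fa$ with $t>0$.
\end{corollary}
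\begin{proof}
Let $\varphi\in C_0^\infty(\R^2)$ with $\varphi(0)\ne0$, and let $\Omega_n\coloneqq n(\Omega-z)$. For large $n$, the function $\varphi(n(\cdot-z))$ solves \eqref{eq:state} on $\Omega$ with the nonlinearity $n^{2s}\fa$ and some control $q_n$. By scaling and \eqref{eq:recovery},
\[
\frac{\|q_n\|_{1-s}^2}{n^{2s}A(\varphi(0))}=\frac{\|F_n(\varphi)\|_{1-s}^2}{A(\varphi(0))}\to\frac{\|F(\varphi)\|_{1-s}^2}{A(\varphi(0))}.
\]
By Theorem~\ref{thm:price}, the last quotient tends to $8\pi s$ as $\varphi\to U_1$ in $\V(\R^2)$.
\end{proof}

\end{document}
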